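\documentclass[11pt,fleqn]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{times}
\usepackage[T1]{fontenc}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}{Theorem}
\newtheorem{prn}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{exmp}{Example}
\newtheorem{obs}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}

\title{\LARGE\bf A Quartic Threshold and Sharp Horizon Exponents for Port-Hamiltonian Primal-Dual Gradient Dynamics with Degenerate Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iftime and van der Schaft proved that, on a fixed horizon $T$, relatively compact orbits of the port-Hamiltonian primal-dual gradient dynamics for linear optimal control converge strongly even if the running cost is only strictly convex. We determine how far such convergence can be made uniform in $T$. We consider stabilizable systems and strictly convex costs with Lipschitz gradient that are degenerate of order $r>2$ at the origin and grow quadratically. For zero initial state, and initial errors supported in a fixed and sufficiently long window, we find the worst-case error up to constant factors for all algorithmic times below a small multiple of $T$. This error tends to zero uniformly in $T$ if and only if $r\le4$. On the infinite horizon, and for any initial state, all trajectories converge strongly if $r\le4$, while strong convergence fails for an open dense set of initial values if $r>4$. For $r>4$ and finite $T$, a fixed accuracy is reached in time $O(T^{r/2-1})$. Integrator systems with zero initial state and one fixed smooth initial error show that this exponent cannot be lowered for any $r>4$. For $r\le6$ this holds for all weights and all large horizons, by $\ell^2$ decoupling. For $r>6$ it holds in dimension $2\lceil r/2\rceil$, for almost every weight in an explicit family and all horizons outside a set of finite logarithmic measure.
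\end{abstract}

\section{Introduction}

The horizon of an optimal control problem is usually a design parameter. In Model Predictive Control it is taken long in order to approach infinite-horizon performance \cite{Rawlings}, so one needs to know how an iterative optimizer slows down as the horizon grows. One such optimizer is the continuous time \emph{primal-dual gradient algorithm} \cite{Arrow}. Its port-Hamiltonian structure was identified in \cite{Stegink} for static problems, and by Gernandt and Schaller \cite{GS} for optimal control. Van der Schaft \cite{vdS} wrote it as a system of partial differential equations in the physical time $t\in[0,T]$ and an algorithmic time $\tau\ge0$. For strictly convex running costs with Lipschitz gradient, Iftime and van der Schaft \cite{IvdS} proved that this system is well posed and that, if an optimal solution exists, its relatively compact orbits converge strongly. They thus dispensed with the strong accretivity used in \cite{GS}, and they showed that a global exponential estimate can then be lost \cite[Example~3]{IvdS}. Their horizon is finite and fixed, and their LaSalle argument gives no rate.

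We ask what the passage from strong to strict convexity costs on long horizons. We take a stabilizable system $\dot x=Ax+Bu$, $x(0)=x_0$, and a running cost of \emph{order} $r>2$. Such a cost behaves like $|(x,u)|^r$ near the origin and quadratically at infinity; see Assumption~\ref{ass:K}. All hypotheses of \cite{IvdS} then hold for every finite $T$. Let $E_T(\tau)$ be the largest error at time $\tau$ over initial errors of norm at most one that are supported in a fixed window $[0,\ell]$, and put
\begin{equation}\label{eq:Lambda}
\Lambda_T(\tau):=1+\int_0^\tau\min\{1+s,T\}^{1-r/2}\,ds .
\end{equation}
We obtain three results.
\begin{enumerate}
\item We have $E_T(\tau)\le C\Lambda_T(\tau)^{-1/(r-2)}$ for all $T\ge1$, $\tau$ and $x_0$ (Theorem~\ref{thm:upper}). For $x_0=0$ and large $\ell$, a matching lower bound holds for $\tau\le cT$, for every such system and all weights (Theorem~\ref{thm:lower}). Hence convergence is uniform in the horizon exactly when $r\le4$. At $r=4$ the uniform rate is $(\log\tau)^{-1/2}$.
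\item For $T=\infty$ and any $x_0$, every trajectory converges strongly if $r\le4$. If $r>4$, strong convergence fails for an open dense set of initial values (Theorem~\ref{thm:infinite}).
\item For $r>4$ the upper bound guarantees a fixed accuracy at time $O(T^{r/2-1})$. This exponent is optimal for every $r>4$. In examples with $A=0$ and $x_0=0$, one fixed smooth initial error, supported in $(0,1)$, keeps a fixed fraction of its norm until time $T^{r/2-1-\eps}$. For $r\le6$ this holds for all weights and all large $T$, already for $\dot x=u$ in dimension one (Theorem~\ref{thm:six}). For $r>6$ we prove it in dimension $2\lceil r/2\rceil$, for almost every weight in an explicit family and all $T$ outside a set of finite logarithmic measure (Theorem~\ref{thm:all}).
\end{enumerate}
Thus the worst-case exponent of $T$ in the convergence time is $0$ for $r\le4$ and $r/2-1$ for $r>4$. It jumps at the quartic cost.

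The reason is dispersion. The lossless part of the optimizer spreads a localized error along the horizon, and a degenerate cost hardly damps an error of small amplitude. For $\dot x=u$ with unit weights, the lossless part is the Klein--Gordon equation. The closest earlier work concerns that equation on the whole space with nonlinear velocity damping. Nakao \cite{Nakao} proved decay estimates for compactly supported data that correspond to our upper bound with $T=\infty$. Mochizuki and Motai \cite{MM} studied the dichotomy between decay and nondecay; see also \cite{KS} for the critical cubic damping on the line. The critical exponent, the use of finite propagation speed, and the idea of proving nondecay by pairing with an undamped wave come from this literature. We carry them over to the optimizer, which is a system of any size in which the costate is not damped, and we add matching lower bounds.

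The third result requires different tools, and we know of no counterpart for damped Klein--Gordon equations on long intervals. On a finite horizon the wave is reflected about $T^{r/2-2}$ times before it is damped, and one must show that it does not refocus too often. This is a mean value problem for exponential sums. We solve it for moments up to six with the decoupling theorem of Bourgain and Demeter \cite{BD}. For higher moments we average over the weights of the algorithm, which reduces the problem to a divisor count of a type that is classical for Vinogradov systems \cite{VW}. Averaging over parameters was used for long-time Strichartz estimates on tori in \cite{DGG}.

\smallskip
\noindent\textbf{Notation.} A dot is $\partial_t$, a prime is $\partial_\tau$, and a subscript $k$ is a derivative in the wave number $k$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ in the variable $t$, and $\|\cdot\|_q$ is the $L^q$ norm in $t$. We put $\phi(s):=\min\{s^2,s^r\}$ for $s\ge0$. Positive constants $c,C$ may depend on the system, the cost, the weights and fixed auxiliary functions, but never on $T$ or $\tau$. We write $f\asymp g$ if $cg\le f\le Cg$. A set $\mathcal E\subset[1,\infty)$ has \emph{finite logarithmic measure} if $\int_{\mathcal E}dT/T<\infty$.

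\section{Preliminaries}

\subsection{The optimizer dynamics}

Let $1\le T\le\infty$, $A\in\R^{n\times n}$, $B\in\R^{n\times m}$ and $x_0\in\R^n$. The problem is to minimize $\int_0^TK(x,u)\,dt$ subject to $\dot x=Ax+Bu$ and $x(0)=x_0$. Given symmetric positive definite weights $X,U,P$, the dynamics of \cite{vdS,IvdS} are
\begin{equation}\label{eq:PD}
\begin{aligned}
Xx'&=-\dot p-A^\top p-K_x(x,u),\qquad Uu'=-B^\top p-K_u(x,u),\\
Pp'&=-\dot x+Ax+Bu,\qquad x(0,\tau)=x_0,\quad p(T,\tau)=0 .
\end{aligned}
\end{equation}
The last condition is omitted if $T=\infty$. The state $\xi=(x,u,p)$ lies in $\cX:=L^2(0,T;\R^{2n+m})$. We write $w=(x,u)$, $W_1=\operatorname{diag}(X,U)$, $W=\operatorname{diag}(X,U,P)$ and $\langle\xi,\eta\rangle_W=\langle W\xi,\eta\rangle$. The next two assumptions are in force throughout.

\begin{ass}\label{ass:stab}
The pair $(A,B)$ is stabilizable.
\end{ass}

\begin{ass}\label{ass:K}
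The cost $K\in C^1(\R^{n+m})$ has order $r>2$. That is, $K(0)=0$, $\nabla K(0)=0$, and there are $\mu,L>0$ such that, for all $a,b\in\R^{n+m}$,
\begin{align}
(\nabla K(a)-\nabla K(b))^\top(a-b)&\ge\mu\,\phi(|a-b|),\label{eq:Klow}\\
|\nabla K(a)-\nabla K(b)|&\le L\min\{1,|a|+|b|\}^{r-2}|a-b|.\label{eq:Kup}
\end{align}
\end{ass}

Such a cost is strictly convex with Lipschitz gradient, and integration along rays gives $K(a)\asymp\phi(|a|)$. In particular it is coercive in $L^2$ on a finite horizon, so Assumptions 1--4 of \cite{IvdS} hold when $T<\infty$.

\begin{exmp}
Let $K(a)=\sum_i\kappa(a_i)$, where $\kappa(s)=\int_0^s(s-y)|\tanh y|^{r-2}dy$. Then \eqref{eq:Kup} follows from $|\tanh y|\le\min\{1,|y|\}$. For \eqref{eq:Klow}, choose the coordinate in which $h=|a_i-b_i|$ is largest. At least half of an interval of length $h$ lies outside $(-h/4,h/4)$, so this coordinate contributes at least $\frac12h^2\tanh^{r-2}(h/4)$. Hence $K$ has order $r$. It is real analytic if $r$ is an even integer. For $r=4$ we get $\kappa(s)=\frac12s^2-\log\cosh s$.
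\end{exmp}

Define the closed operator $\cC w=-\dot x+Ax+Bu$ on those $w\in L^2$ with $x\in H^1$ and $x(0)=0$. Its adjoint is $\cC^*p=(\dot p+A^\top p,B^\top p)$, defined for $p\in H^1$, with $p(T)=0$ if $T<\infty$. Hence $J(w,p):=(-\cC^*p,\cC w)$ is skew-adjoint on $\cX$. If $\xi_\star=(w_\star,p_\star)$ is an equilibrium of \eqref{eq:PD}, the \emph{error} $e=\xi-\xi_\star$ solves
\begin{equation}\label{eq:err}
We'=Je-G(e),\qquad G(e)=(g,0),\qquad g=\nabla K(w_\star+w)-\nabla K(w_\star).
\end{equation}
From now on $w=(x,u)$ and $p$ denote the components of $e$. The shifted Hamiltonian and the dissipation are
\[
V:=\tfrac12\|e\|_W^2,\qquad \mathscr D(e):=\langle G(e),e\rangle\ge\mu\int_0^T\phi(|w|)\,dt .
\]

\begin{prn}\label{prn:wp}
For every $x_0$ and $1\le T\le\infty$, the system \eqref{eq:PD} has exactly one equilibrium $\xi_\star\in\cX$, and $w_\star$ is optimal. If $x_0=0$, then $\xi_\star=0$. The mild solutions of \eqref{eq:err} form a semigroup of contractions on $(\cX,\|\cdot\|_W)$, and
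\begin{equation}\label{eq:energy}
V(\tau)+\int_0^\tau\mathscr D(e(s))\,ds=V(0).
\end{equation}
If $e_0=e(0)\in D(J)$, the solution is strong and Lipschitz on $[0,\infty)$.
\end{prn}
\begin{proof}
For $T<\infty$ this is \cite[Theorem 3 and Propositions 4, 5]{IvdS}. The case $T=\infty$ is treated in Appendix~\ref{app:wp}.
\end{proof}

Since $D(J)$ is dense and the semigroup is contractive, it suffices to prove the integrated inequalities below for strong solutions. For fixed $\ell\ge1$ we define
\[
E_T(\tau):=\sup\bigl\{\|e(\tau)\|_W:\ \|e_0\|_W\le1,\ e_0(t)=0\text{ for a.e. }t>\ell\bigr\}.
\]

Two elementary facts will be used repeatedly. First, if a set $S$ has measure at most $R$, then
\begin{equation}\label{eq:level}
\int_S|w|^2\ge\alpha\quad\Longrightarrow\quad\int_S\phi(|w|)\ge\frac\alpha2\min\Bigl\{1,\frac{\alpha}{2R}\Bigr\}^{r/2-1}.
\end{equation}
Indeed, the points where $|w|^2<\alpha/(2R)$ contribute at most $\alpha/2$ to the first integral. The second fact is the following.

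\begin{lemma}\label{lem:R}
There is a linear operator $\cR:L^2(0,T;\R^n)\to D(\cC)$ such that $\cC\cR=I$, $\|\cR\|\le C$, and $\|\cR P^{-1}\cC w\|\le C\|w\|$ for all $w\in D(\cC)$.
\end{lemma}
\begin{proof}
Choose $\Gamma$ such that $A_\Gamma=A+B\Gamma$ is Hurwitz. Put $\cR\varphi=(y,\Gamma y)$, where $y(t)=-\int_0^te^{A_\Gamma(t-s)}\varphi(s)\,ds$. Then $\cC\cR=I$, and Young's inequality bounds $\cR$ uniformly in $T$. For the last estimate only the term containing $\dot x$ needs attention. Since $x(0)=0$,
\[
\int_0^te^{A_\Gamma(t-s)}P^{-1}\dot x(s)\,ds=P^{-1}x(t)+\int_0^tA_\Gamma e^{A_\Gamma(t-s)}P^{-1}x(s)\,ds,
\]
and Young's inequality applies again.
\end{proof}

\subsection{Harmonic analytic preliminaries}

In the next two statements $\cI$ is a compact interval, and $\omega$ is a smooth real function near $\cI$ with $\omega_{kk}\ne0$ on $\cI$. The first is van der Corput's lemma.

\begin{lemma}[{\cite[Chapter VIII, \S1.2]{Stein}}]\label{lem:vdC}
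For every smooth $\beta$ supported in $\cI$, every $y\in\R$ and every $s\ne0$,
\[
\Bigl|\int\beta(k)e^{i(ky-\omega(k)s)}dk\Bigr|\le C|s|^{-1/2}\int|\beta_k|\,dk .
\]
\end{lemma}

\begin{thm}[{\cite[Theorem 1.1]{BD}}]\label{thm:BD}
Let $M\ge1$. For $h\in\mathbb Z$, let $f_h$ be a Schwartz function on $\R^2$ whose Fourier transform is supported within distance $2M^{-2}$ of the arc $\{(k,-\omega(k)):k\in\cI,\ |Mk-h|\le1\}$. Then, for every $\eps>0$,
\[
\Bigl\|\sum_hf_h\Bigr\|_{L^6(\R^2)}\le C_\eps M^\eps\Bigl(\sum_h\|f_h\|_{L^6(\R^2)}^2\Bigr)^{1/2}.
\]
\end{thm}

In \cite{BD} the pieces on the right are the Fourier restrictions of the sum to caps of length about $1/M$. The form above follows because each cap meets a bounded number of the supports, and conversely, and because Fourier restriction to a strip is bounded on $L^6$.

\section{An upper bound for all horizons}

We first show that the error travels at finite speed, and that the undamped costate is controlled by the damped variables. The second step uses a cross term, as is customary for primal-dual dynamics \cite{QuLi}.

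\begin{lemma}\label{lem:speed}
Let $v=1/\lambda_{\min}(W)$. If $e_0$ vanishes for $t>\ell$, then $e(\tau)$ vanishes for $t>\ell+v\tau$.
\end{lemma}
\begin{proof}
A strong solution satisfies $\partial_\tau(\frac12e^\top We)+\partial_t(x^\top p)=-g^\top w\le0$, and $x^\top p$ vanishes at the endpoints. Let $\gamma$ be smooth, bounded, Lipschitz and nondecreasing, zero on $(-\infty,0]$ and positive elsewhere. Evaluating $\gamma$ at $t-\ell-v\tau$, we get
\[
\frac d{d\tau}\int_0^T\frac\gamma2\,e^\top We\,dt\le\int_0^T\dot\gamma\,\Bigl(x^\top p-\frac v2e^\top We\Bigr)dt\le0 .
\]
So the weighted energy is nonincreasing along every mild solution. Under the hypothesis it is zero at $\tau=0$.
\end{proof}

\begin{lemma}\label{lem:obs}
There is $\tau_0\ge1$, independent of $T$ and $x_0$, such that every solution satisfies, for every $\tau\ge0$,
\[
V(\tau+\tau_0)\le\tfrac12V(\tau)\qquad\text{or}\qquad\int_\tau^{\tau+\tau_0}\|w(s)\|^2ds\ge V(\tau).
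\]
\end{lemma}
\begin{proof}
Put $Y=\langle W_1w,\cR p\rangle$, so that $|Y|\le CV$. Lemma~\ref{lem:R} and $|g|\le L|w|$ give
\[
Y'=-\|p\|^2-\langle g,\cR p\rangle+\langle W_1w,\cR P^{-1}\cC w\rangle\le-\tfrac12\|p\|^2+C\|w\|^2 .
\]
Since $V$ is nonincreasing, integration gives $C_1\ge1$ such that, for every $\tau_0>0$,
\[
\int_\tau^{\tau+\tau_0}V\,ds\le C_1V(\tau)+C_1\int_\tau^{\tau+\tau_0}\|w\|^2ds .
\]
Take $\tau_0=4C_1$. If the first alternative fails, the left side is at least $2C_1V(\tau)$, which gives the second.
\end{proof}

\begin{thm}\label{thm:upper}
Let $\ell\ge1$ and $\rho>0$. There is $C=C(\ell,\rho)$ such that, for all $x_0$, all $1\le T\le\infty$, and all $e_0$ that vanish for $t>\ell$ and satisfy $\|e_0\|_W\le\rho$,
\begin{equation}\label{eq:upper}
\|e(\tau)\|_W\le C\Lambda_T(\tau)^{-1/(r-2)},\qquad\tau\ge0 .
\end{equation}
In particular, for finite $T$ the error is at most $\delta$ once $\tau\ge(C/\delta)^{r-2}T^{r/2-1}$.
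\end{thm}
\begin{proof}
Put $V_j=V(j\tau_0)$ and $R_j=\min\{\ell+v(j+1)\tau_0,T\}\ge1$. We claim that
\begin{equation}\label{eq:step}
V_j-V_{j+1}\ge cV_j^{r/2}R_j^{1-r/2}.
\end{equation}
Note that $V_j/R_j\le\rho^2/2$. So \eqref{eq:step} holds in the first case of Lemma~\ref{lem:obs}. In the second case, Lemma~\ref{lem:speed} shows that the support of $w$ in $(0,T)\times[j\tau_0,(j+1)\tau_0]$ has measure at most $\tau_0R_j$. Then \eqref{eq:step} follows from \eqref{eq:energy} and \eqref{eq:level} with $\alpha=V_j$.

We may assume $V(\tau)>0$. For $(j+1)\tau_0\le\tau$, convexity of $y\mapsto y^{1-r/2}$ and \eqref{eq:step} give
\[
V_{j+1}^{1-r/2}-V_j^{1-r/2}\ge cR_j^{1-r/2}\ge c\int_{j\tau_0}^{(j+1)\tau_0}\min\{1+s,T\}^{1-r/2}ds .
\]
We sum over these $j$. Since $V_0^{1-r/2}\ge c$ and the last incomplete interval contributes at most $\tau_0$ to $\Lambda_T(\tau)$, we obtain $V(\tau)^{1-r/2}\ge c\Lambda_T(\tau)$. This is \eqref{eq:upper}. The final assertion follows from $\Lambda_T(\tau)\ge\tau T^{1-r/2}$.
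\end{proof}

Taking $\ell=T$ shows that every trajectory converges strongly on each finite horizon. The lower bounds below therefore concern problems for which the conclusion of \cite[Theorem 4]{IvdS} holds for all initial values and every finite $T$.

\section{The quartic threshold}

\subsection{Comparison with the lossless dynamics}

For $\eta\in\cX$ with primal part $\eta_w$, define
\[
\mathscr B(\eta):=\int_0^T\bigl[K(w_\star+\eta_w)-K(w_\star)-\nabla K(w_\star)^\top\eta_w\bigr]dt .
\]
This functional is convex and nonnegative, and its gradient is $G$. By \eqref{eq:Kup},
\begin{equation}\label{eq:B}
\mathscr B(\eta)\le C\int_0^T\bigl(|\eta|^r+\min\{1,|w_\star|\}^{r-2}|\eta|^2\bigr)dt .
\end{equation}
All our lower bounds come from the next inequality. Its right side involves the nonlinear trajectory only through its initial value.

\begin{lemma}\label{lem:comp}
Let $\eta\in C^1([0,\tau];\cX)\cap C([0,\tau];D(J))$ and $f=\eta'-W^{-1}J\eta$. Every solution of \eqref{eq:err} satisfies
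\begin{equation}\label{eq:comp}
\langle e(\tau),\eta(\tau)\rangle_W\ge\langle e_0,\eta(0)\rangle_W-\tfrac12\|e_0\|_W^2-\int_0^\tau\mathscr B(\eta)\,ds-\|e_0\|_W\int_0^\tau\|f\|_W\,ds .
\end{equation}
\end{lemma}
\begin{proof}
Skew-symmetry of $J$ gives $\frac d{d\tau}\langle e,\eta\rangle_W=-\langle G(e),\eta\rangle+\langle e,f\rangle_W$. By convexity, $\langle G(e),\eta-e\rangle\le\mathscr B(\eta)-\mathscr B(e)$, so $\langle G(e),\eta\rangle\le\mathscr D(e)+\mathscr B(\eta)$. Now integrate. By \eqref{eq:energy}, the integral of $\mathscr D(e)$ is at most $\frac12\|e_0\|_W^2$, and $\|e(s)\|_W\le\|e_0\|_W$.
\end{proof}

Next we show that the lossless equation always has a dispersing solution.

\begin{lemma}\label{lem:packet}
The differential equation $W\zeta'=J\zeta$ has a smooth real solution on the whole line $t\in\R$ with $\int_\R\zeta^\top W\zeta\,dt=1$ for all $\tau$, and there are $0<v_1<v_2$, such that for $\tau\ge0$
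\begin{align}
&|\zeta(t,\tau)|\le C(1+\tau)^{-1/2},\qquad\|\zeta(\tau)\|_r^r\le C(1+\tau)^{1-r/2},\label{eq:disp}\\
&|\zeta(t,\tau)|\le C(1+|t|+\tau)^{-2}\quad\text{if }t\le v_1\tau\text{ or }t\ge v_2\tau,\label{eq:cone}\\
&\sup_{t}\int_0^\infty|\zeta(t,s)|^2ds\le C.\label{eq:smooth}
\end{align}
\end{lemma}
\begin{proof}
Let $\hat\cC(k)=(A-ikI,\;B)$. The plane wave $(\hat w,\hat p)e^{i(kt-\omega\tau)}$ is a solution if
\begin{equation}\label{eq:symbol}
\hat\cC(k)W_1^{-1}\hat\cC(k)^*\hat p=\omega^2P\hat p,\qquad\hat w=(i\omega)^{-1}W_1^{-1}\hat\cC(k)^*\hat p .
\end{equation}
The Hermitian matrix $P^{-1/2}\hat\cC W_1^{-1}\hat\cC^*P^{-1/2}$ is polynomial in $k\in\R$. It is positive definite by Assumption~\ref{ass:stab} and the Hautus test. By Rellich's theorem \cite[Chapter II, \S6]{Kato}, its eigenvalues and eigenvectors can be chosen analytic on $\R$. So \eqref{eq:symbol} has an analytic solution with $\omega(k)>0$ and $\hat p(k)\ne0$. As $\omega\to\infty$ for $k\to\pm\infty$, the function $\omega$ is not affine, and $\omega_k>0$ at some $k>0$. The zeros of $\omega_{kk}$ are therefore isolated, and there is a compact interval $\cI\subset(0,\infty)$ on which $\omega_k>0$ and $\omega_{kk}\neq0$.

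Take a real smooth $a\ne0$ supported in $\cI$, and put
\[
\zeta(t,\tau)=\operatorname{Re}\int a(k)\,(\hat w(k),\hat p(k))\,e^{i(kt-\omega(k)\tau)}dk .
\]
This solution is nonzero because $\cI$ and $-\cI$ are disjoint. Its weighted norm is conserved, and we normalize it by scaling $a$. Lemma~\ref{lem:vdC} gives the first bound in \eqref{eq:disp}, and the second follows from $\|\zeta\|_r^r\le\|\zeta\|_\infty^{r-2}\|\zeta\|^2$. Let $v_1=\frac12\min_\cI\omega_k$ and $v_2=2\max_\cI\omega_k$. In the region of \eqref{eq:cone} we have $|t-\omega_k\tau|\ge c(|t|+\tau)$, so two integrations by parts prove \eqref{eq:cone}. For \eqref{eq:smooth}, take $\omega$ as the variable of integration and apply Plancherel's theorem in $\tau$.
\end{proof}

\subsection{A matching lower bound}

\begin{thm}\label{thm:lower}
Let $x_0=0$. There are $\ell_0$ and $c>0$ such that, whenever $\ell_0\le\ell\le T\le\infty$,
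\[
E_T(\tau)\ge c\,\Lambda_T(\tau)^{-1/(r-2)}\qquad\text{for }0\le\tau\le cT .
\]
\end{thm}
\begin{proof}
Let $\ell\ge4$ and $\tau\le T/(4v_2)$. Choose a smooth $\chi:[0,T]\to[0,1]$ that vanishes near the finite endpoints, equals one on $[1,T-1]$, and has $|\dot\chi|\le2$. Put $\eta(t,s)=\chi(t)\zeta(t-\ell/2,s)$. Then $\|\eta(s)\|_W\le1$, and the defect $f$ of Lemma~\ref{lem:comp} satisfies $|f|\le C|\dot\chi|\,|\zeta(t-\ell/2,s)|$.

Let $s\le\tau$. For $t\le1$ we have $t-\ell/2\le-\ell/4$, and for $t\ge T-1$ we have $t-\ell/2\ge T/4\ge v_2s$. Thus \eqref{eq:cone} gives $\|f(s)\|_W\le C(\ell+s)^{-2}$, with $C$ independent of $\ell$.

For $0<\delta\le1$ let $e_0=\delta\,1_{[1,\ell-1]}\,\eta(0)$. Then $\|e_0\|_W\le\delta$, and \eqref{eq:cone} gives $\langle e_0,\eta(0)\rangle_W\ge\delta(1-C/\ell)$. We apply \eqref{eq:comp} to $\delta\eta$ and use \eqref{eq:B} with $w_\star=0$, together with \eqref{eq:disp}. This yields
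\[
\delta\|e(\tau)\|_W\ge\delta^2\bigl(\tfrac12-C/\ell\bigr)-C\delta^r\Lambda_T(\tau).
\]
Choose $\ell_0\ge\max\{4,8C\}$ and $\delta=c\Lambda_T(\tau)^{-1/(r-2)}$ with $c\le1$ and $Cc^{r-2}\le\frac18$. Then $\|e(\tau)\|_W\ge\delta/4$.
\end{proof}

We have $\Lambda_T(\tau)\ge\Lambda_\infty(\tau)$, with equality for $T\ge1+\tau$. So Theorems \ref{thm:upper} and \ref{thm:lower} determine the best rate that is uniform in the horizon.

\begin{cor}
For $x_0=0$ and fixed $\ell\ge\ell_0$,
\[
\sup_{\ell\le T<\infty}E_T(\tau)\asymp
\begin{cases}
(1+\tau)^{-\frac{4-r}{2(r-2)}},&2<r<4,\\
(\log(2+\tau))^{-1/2},&r=4,\\
1,&r>4.
\end{cases}
\]
\end{cor}

\subsection{The infinite horizon}

\begin{thm}\label{thm:infinite}
Let $T=\infty$ and $x_0\in\R^n$. If $r\le4$, every trajectory of \eqref{eq:PD} converges to $\xi_\star$ in $\cX$. If $r>4$, the initial values for which $\lim_{\tau\to\infty}\|\xi(\tau)-\xi_\star\|_W>0$ form an open dense subset of $\cX$.
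\end{thm}
\begin{proof}
The limit $d(e_0)=\lim_{\tau\to\infty}\|e(\tau)\|_W$ exists by \eqref{eq:energy}. It is $1$-Lipschitz in $e_0$ by contractivity. If $r\le4$, then $\Lambda_\infty(\tau)\to\infty$. By Theorem~\ref{thm:upper}, $d$ vanishes on compactly supported errors, and hence everywhere.

Let $r>4$. The set $\{d>0\}$ is open, so it remains to prove density. With $\chi$ as in the previous proof, put $\eta_b(t,s)=\chi(t)\zeta(t,s+b)$, and let $f_b$ be its defect. Then $\|\eta_b(s)\|_W\le1$. As $b\to\infty$, \eqref{eq:disp} and \eqref{eq:cone} give
\[
\|\eta_b(0)\|_W\to1,\qquad\eta_b(0)\rightharpoonup0,\qquad\int_0^\infty\|f_b\|_W\,ds\to0 .
\]
Since $r>4$, we have $\min\{1,|w_\star|\}^{r-2}\le|w_\star|^2$. For fixed $\lambda>0$, \eqref{eq:B} therefore gives
\[
\int_0^\infty\mathscr B(\lambda\eta_b)\,ds\le C\int_b^\infty\Bigl(\lambda^r(1+s)^{1-r/2}+\lambda^2\int_0^\infty|w_\star(t)|^2|\zeta(t,s)|^2dt\Bigr)ds .
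\]
The right side is finite for $b=0$, by \eqref{eq:smooth} and $w_\star\in L^2$. So it tends to zero as $b\to\infty$.

Now fix $e_0\in\cX$ and $\delta>0$. Apply \eqref{eq:comp} to the initial error $e_0+\delta\eta_b(0)$ and the function $\lambda\eta_b$. As $b\to\infty$, the right side converges, uniformly in $\tau$, to $\lambda\delta-\frac12(\|e_0\|_W^2+\delta^2)$. Choose $\lambda$ so that this number is positive. Then $d(e_0+\delta\eta_b(0))>0$ for large $b$, and this initial error is within distance $\delta$ of $e_0$.
\end{proof}

\begin{obs}
For $T=\infty$ and every $r>2$, the state and control errors still tend to zero in $L^2$ on bounded intervals, and $e(\tau)\rightharpoonup0$. By density it suffices to check this for $e_0\in D(J)$. Then $\mathscr D(e(\tau))$ is integrable and Lipschitz, so it tends to zero. By \eqref{eq:level}, $w$ and $g$ tend to zero locally in $L^2$, and hence weakly. For $\varphi\in L^2$, the function $\langle W_1w,\cR\varphi\rangle$ thus tends to zero. Its derivative $-\langle p,\varphi\rangle-\langle g,\cR\varphi\rangle$ is Lipschitz, so it tends to zero too, and $p\rightharpoonup0$. Consequently, for $r>4$ the orbits in the open dense set of Theorem~\ref{thm:infinite} have no strong limit points as $\tau\to\infty$.
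\end{obs}

\section{Optimality of the horizon exponent}

For $r>4$, Theorems \ref{thm:upper} and \ref{thm:lower} place the convergence time between $cT$ and $CT^{r/2-1}$. We now show that the larger exponent is attained by an initial error that does not depend on $T$. In this section $T<\infty$, $A=0$ and $x_0=0$. Thus $\xi_\star=0$, and Assumption~\ref{ass:stab} says that $B$ has rank $n$.

\subsection{Reduction to exponential sums}

Equation \eqref{eq:symbol} now reads
\begin{equation}\label{eq:symbol0}
(k^2X^{-1}+BU^{-1}B^\top)\hat p=\omega^2P\hat p .
\end{equation}
Fix a real analytic solution $\omega>0$, $\hat p\not\equiv0$ near a compact interval $\cI\subset(0,\infty)$ on which $\omega_{kk}\ne0$. One is obtained from the proof of Lemma~\ref{lem:packet} by taking the real or the imaginary part of $\hat p$. Substitution shows that
\[
\zeta^k(t,\tau)=\Bigl(\frac k\omega X^{-1}\hat p\,\sin kt\,\sin\omega\tau,\ -\frac1\omega U^{-1}B^\top\hat p\,\cos kt\,\sin\omega\tau,\ \hat p\,\cos kt\,\cos\omega\tau\Bigr)
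\]
solves $W\zeta'=J\zeta$. It lies in $D(J)$ for $k=k_j:=(2j+1)\pi/(2T)$, $j\in\mathbb Z$. Fix a real smooth $a\ne0$ supported in $\cI$, and put
\[
\eta_T:=\frac\pi T\sum_ja(k_j)\zeta^{k_j}.
\]

\begin{lemma}\label{lem:reduce}
There are $p_0\in C_c^\infty(0,1;\R^n)$ with $\|(0,0,p_0)\|_W=1$, and $c,T_0>0$, with the following property. If $T\ge T_0$, $e_0=\delta(0,0,p_0)$ with $\delta>0$, and $\delta^{r-2}\int_0^\tau\|\eta_T(s)\|_r^r\,ds\le c$, then $\|e(\tau)\|_W\ge c\delta$.
\end{lemma}
\begin{proof}
Orthogonality gives $\|\eta_T(s)\|_W\le C$. As $T\to\infty$, the Riemann sums $\eta_T(0)$ converge uniformly on $[0,1]$ to $(0,0,p_\infty)$, where $p_\infty(t)=\int a(k)\hat p(k)\cos kt\,dk$. This function is entire and nonzero, so it does not vanish identically on $(0,1)$. Hence there are a normalized $p_0$ and $\lambda>0$ such that $\langle(0,0,p_0),\lambda\eta_T(0)\rangle_W\ge1$ for all large $T$. Apply \eqref{eq:comp} to $\delta\lambda\eta_T$, for which $f=0$. With \eqref{eq:B} this gives
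\[
C\delta\|e(\tau)\|_W\ge\tfrac12\delta^2-C\delta^r\int_0^\tau\|\eta_T(s)\|_r^r\,ds ,
\]
and the claim follows.
\end{proof}

Each component of $\eta_T(t,s)$ is a fixed linear combination of the real and imaginary parts of $F(\pm t,s)$, where
\begin{equation}\label{eq:F}
F(t,s)=\frac1T\sum_jb(k_j)e^{i(k_jt-\omega(k_j)s)}
\end{equation}
and $b$ is real, smooth, supported in $\cI$ and independent of $T$. The function $|F|$ has period $2T$ in $t$. We take the norms of $F(s)=F(\cdot,s)$ over $(-T,T)$. The sum has $O(T)$ orthogonal terms, so
\begin{equation}\label{eq:trivial}
\|F(s)\|_2+\|F(s)\|_\infty\le C .
\end{equation}

\subsection{Costs of order at most six}

The next estimate says that after time $T$ the wave has size about $T^{-1/2}$ in the sixth mean, as if it were evenly spread over the horizon.

\begin{prn}\label{prn:six}
For $0\le s\le T$ we have $\|F(s)\|_\infty\le C(1+s)^{-1/2}$. For $\tau\ge T$ and $\eps>0$,
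\begin{equation}\label{eq:six}
\int_T^\tau\|F(s)\|_6^6\,ds\le C_\eps\,\tau\,T^{-2+\eps}.
\end{equation}
\end{prn}
\begin{proof}
See Appendix~\ref{app:six}.
\end{proof}

\begin{thm}\label{thm:six}
Let $A=0$, $\operatorname{rank}B=n$, $x_0=0$ and $2<r\le6$. The weights and $\ell\ge1$ are arbitrary. For every $\eps>0$, all $T\ge T_0$ and all $\tau\ge0$,
\[
c_\eps T^{-\eps}\Lambda_T(\tau)^{-1/(r-2)}\le E_T(\tau)\le C\Lambda_T(\tau)^{-1/(r-2)} .
\]
If $4<r\le6$, there are also $\xi_0\in C_c^\infty(0,1;\R^{2n+m})$ and $c>0$ such that, for every $\eps>0$ and all $T\ge T_\eps$, the trajectory starting at $\xi_0$ satisfies
\begin{equation}\label{eq:persist}
\|\xi(\tau)-\xi_\star\|_W\ge c\qquad\text{for }0\le\tau\le T^{r/2-1-\eps}.
\end{equation}
\end{thm}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. Proposition~\ref{prn:six} and \eqref{eq:trivial} give, for any $r>2$,
\begin{equation}\label{eq:early}
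\|\eta_T(s)\|_r^r\le C(1+s)^{1-r/2},\qquad0\le s\le T .
\end{equation}
For $r\le6$ and $\tau\ge T$, H\"older's inequality between the exponents $2$ and $6$ turns \eqref{eq:six} into
\begin{equation}\label{eq:late}
\int_T^\tau\|\eta_T(s)\|_r^r\,ds\le C_\eps\,\tau\,T^{1-r/2+\eps}.
\end{equation}
Hence $\int_0^\tau\|\eta_T\|_r^r\,ds\le C_\eps T^\eps\Lambda_T(\tau)$ for all $\tau$. Apply Lemma~\ref{lem:reduce} with $\delta=c_\eps(T^\eps\Lambda_T(\tau))^{-1/(r-2)}\le1$. Since $\eps$ is arbitrary, this gives the lower bound for $E_T$.

If $r>4$, the integral of \eqref{eq:early} over $[0,T]$ is at most a constant $C_0$. By \eqref{eq:late} with $\eps/2$, the remaining times up to $T^{r/2-1-\eps}$ contribute at most one when $T$ is large. So Lemma~\ref{lem:reduce} applies with $\delta^{r-2}=c/(C_0+1)$, which depends on neither $T$ nor $\eps$.
\end{proof}

\subsection{Costs of arbitrary order}

Six is the critical exponent for decoupling in the plane. To reach higher moments we use a system whose dispersion relation can be varied in many independent directions.

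\begin{exmp}\label{ex:family}
Let $r>6$, $Q=\lceil r/2\rceil$ and $n=m=2Q$. Consider $\dot x=u$, $x(0)=0$, with the weights
\[
P=I,\qquad X=(I+\mathbf 1\mathbf 1^\top)^{-1},\qquad U=\operatorname{diag}(\theta_1,\dots,\theta_n)^{-1},\qquad\theta\in(0,\infty)^n,
\]
where $\mathbf 1=(1,\dots,1)^\top$. For $k>0$ let $\lambda=\lambda(k,\theta)$ be the unique root larger than $\max_\alpha\theta_\alpha$ of
\begin{equation}\label{eq:secular}
k^2\sum_{\alpha=1}^n(\lambda-\theta_\alpha)^{-1}=1 .
\end{equation}
It is analytic in $(k,\theta)$ and strictly increasing in $k$. Then $\omega=\sqrt{k^2+\lambda}$ and $\hat p_\alpha=(\lambda-\theta_\alpha)^{-1}$ solve \eqref{eq:symbol0}. We use this solution to define $\eta_T$, with $a$ independent of $\theta$. The amplitudes $b$ in \eqref{eq:F} are then smooth in $(k,\theta)$.
\end{exmp}

\begin{prn}\label{prn:avg}
In Example~\ref{ex:family}, let $\theta^0$ have distinct entries. There are a compact interval $\cI\subset(0,\infty)$ and a closed ball $\cV$ centered at $\theta^0$ such that $\omega_{kk}\ne0$ on $\cI\times\cV$, and such that the sums \eqref{eq:F} satisfy
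\[
\int_\cV\|F(s)\|_{2q}^{2q}\,d\theta\le C_\sigma T^{1-q+7\sigma}\qquad\text{for }s\ge T^{q-2-\sigma},
\]
for every integer $4\le q\le Q$ and every $0<\sigma\le\frac12$.
\end{prn}
\begin{proof}
See Appendix~\ref{app:avg}.
\end{proof}

\begin{thm}\label{thm:all}
Consider Example~\ref{ex:family} with any cost of order $r>6$. For almost every $\theta\in(0,\infty)^n$ there are $\xi_0\in C_c^\infty(0,1;\R^{3n})$ and $c>0$ such that, for every $\eps>0$, the bound \eqref{eq:persist} holds for all $T\ge1$ outside a set of finite logarithmic measure.
\end{thm}
\begin{proof}
Countably many of the balls in Proposition~\ref{prn:avg} cover almost all of $(0,\infty)^n$, so we may work in one ball $\cV$. Let $0<\eps\le1$ and put
\[
\tau_T=T^{r/2-1-\eps},\qquad\sigma_q=8^{q-Q-1}\eps,\qquad s_q=T^{q-2-\sigma_q}\qquad(4\le q\le Q).
\]
If $4\le q<Q$, then $2q<r$, so $|F|^r\le C|F|^{2q}$ by \eqref{eq:trivial}. Proposition~\ref{prn:avg} gives
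\[
\int_{s_q}^{s_{q+1}}\!\int_\cV\|F(s)\|_r^r\,d\theta\,ds\le Cs_{q+1}T^{1-q+7\sigma_q}=CT^{-\sigma_q}.
\]
For $s\ge s_Q$, H\"older's inequality between the exponents $2$ and $2Q$ gives
\[
\int_\cV\|F(s)\|_r^r\,d\theta\le CT^{1-r/2+7\sigma_Q}=C\tau_T^{-1}T^{-\sigma_Q}.
\]
Therefore $Z(T,\theta):=\int_{s_4}^{\max\{s_4,\tau_T\}}\|\eta_T(s)\|_r^r\,ds$ satisfies $\int_\cV Z\,d\theta\le C_\eps T^{-\sigma_4}$. By Fubini's theorem, $\int_1^\infty Z(T,\theta)\,dT/T<\infty$ for almost every $\theta\in\cV$. Fix a $\theta$ for which this holds for all $\eps=1/N$, $N\in\mathbb N$. For each such $\eps$, the set $\{T:Z(T,\theta)>1\}$ has finite logarithmic measure.

For this $\theta$, \eqref{eq:early} gives $\int_0^T\|\eta_T\|_r^r\,ds\le C_0$ with $C_0$ independent of $\eps$. Since $|F|^r\le C|F|^6$ and $s_4=T^{2-\sigma_4}$, the estimate \eqref{eq:six} shows that $\int_T^{s_4}\|\eta_T\|_r^r\,ds\to0$ as $T\to\infty$. Thus $\int_0^{\tau_T}\|\eta_T\|_r^r\,ds\le C_0+2$ outside a set of finite logarithmic measure. Lemma~\ref{lem:reduce} with $\delta^{r-2}=c/(C_0+2)$ proves \eqref{eq:persist} for $\eps=1/N$, and hence for every $\eps>0$.
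\end{proof}

\section{Conclusions and Outlook}

For stabilizable systems and costs of order $r$, the dynamics of \cite{IvdS} converge on every finite horizon. Convergence of all trajectories extends to the infinite horizon exactly when $r\le4$, and the same condition decides whether localized errors decay uniformly in the horizon. Above this threshold the worst-case convergence time has the horizon exponent $r/2-1$, even for one fixed smooth initial error.

The exponent $r/2-1$ was shown to be attained only for $A=0$ and $x_0=0$. For general $A$ and $x_0=0$ our lower bound is linear in $T$. For $x_0\ne0$ the optimal trajectory spends time away from the degenerate point of the cost, which may damp a returning wave and lower the exponent. We also do not know whether the scalar integrator attains the exponent $r/2-1$ for $r>6$. By Lemma~\ref{lem:reduce}, this would follow from square-root cancellation in the higher moments of \eqref{eq:F} for $\omega=\sqrt{1+k^2}$.

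\appendix
\section{Proofs}

\subsection{A proof of Proposition \ref{prn:wp}}\label{app:wp}

Let $T=\infty$. We first minimize over admissible pairs in $L^2_{\rm loc}$. The feedback $u=\Gamma x$ from Lemma~\ref{lem:R}, started at a state $y$, has cost at most $C\phi(|y|)$. This follows from $K\asymp\phi(|\cdot|)$ and $\phi(\lambda s)\le\max\{\lambda^2,\lambda^r\}\phi(s)$. So the infimum is finite, and a minimizing sequence is bounded in $L^2$ on every bounded interval. A weak local limit $w_\star$ is admissible, and it is optimal by convexity and monotone convergence.

Let $\psi(t)=\int_t^\infty K(w_\star)$. Optimality gives $\psi(t)\le C\phi(|x_\star(t)|)$. For $t\ge1$ the state equation gives $|x_\star(t)|\le C\|w_\star\|_{L^2(t-1,t)}$. With \eqref{eq:level} we obtain
\[
\psi(t)\le C\phi\bigl(\|w_\star\|_{L^2(t-1,t)}\bigr)\le C\bigl(\psi(t-1)-\psi(t)\bigr).
\]
Hence $\psi$ decays exponentially. So does the middle term, and thus $w_\star\in L^2(0,\infty)$.

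By optimality, $g_\star=\nabla K(w_\star)\in L^2$ is orthogonal to $\ker\cC$. For $w\in D(\cC)$ we have $w-\cR\cC w\in\ker\cC$, so $\langle g_\star,w\rangle=\langle\cR^*g_\star,\cC w\rangle$. Thus $p_\star=-\cR^*g_\star$ satisfies $\cC^*p_\star=-g_\star$, and $(w_\star,p_\star)$ is an equilibrium. The difference $e$ of two equilibria satisfies $Je=G(e)$, so $\mathscr D(e)=0$. Then $w=0$ and $\cC^*p=0$, and $p=0$ because $\cC$ is onto. If $x_0=0$, then zero is an equilibrium.

Finally, $W^{-1}J$ generates a unitary group for $\|\cdot\|_W$, and $G$ is globally Lipschitz. By \cite[Theorems 6.1.2 and 6.1.6]{Pazy}, \eqref{eq:err} has unique global mild solutions. They depend continuously on $e_0$, and they are strong and locally Lipschitz for $e_0\in D(J)$. For strong solutions, \eqref{eq:energy} and contractivity follow from skew-symmetry of $J$ and monotonicity of $G$. Both extend by density. Contractivity also gives $\|e(\tau+h)-e(\tau)\|_W\le\|e(h)-e_0\|_W$, so the Lipschitz bound is global. \qed

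\subsection{A proof of Proposition \ref{prn:six}}\label{app:six}

\emph{Step 1: a pointwise bound.} Let $1\le M\le T$. Let $\beta$ be smooth and supported in an interval $\cI_\beta\subset\cI$ of length at most $C/M$, with $|\partial_k^d\beta|\le CM^d$ for $0\le d\le2$. Denote by $F_\beta$ the sum \eqref{eq:F} with $\beta$ in place of $b$. We claim that
\begin{equation}\label{eq:point}
|F_\beta(t,s)|\le C|s|^{-1/2}\Bigl(1+\frac{|s|}{MT}\Bigr)+\frac{CM}{T^2},\qquad t\in\R,\ s\ne0 .
\end{equation}
Poisson summation gives
\[
F_\beta(t,s)=\frac1\pi\sum_{\nu\in\mathbb Z}(-1)^\nu\Psi(t+2\nu T),\qquad\Psi(y)=\int\beta(k)e^{i(ky-\omega(k)s)}dk .
\]
Let $D(y)$ be the distance from $y$ to the interval $s\,\omega_k(\cI_\beta)$, whose length is at most $C|s|/M$. At most $C(1+|s|/(MT))$ of the points $y=t+2\nu T$ have $D(y)\le T+|s|/M$. By Lemma~\ref{lem:vdC}, each of them contributes at most $C|s|^{-1/2}$. At the other points the first derivative of the phase has modulus at least $D(y)$, while its second and third derivatives are at most $C|s|\le CMD(y)$. Two integrations by parts give $|\Psi(y)|\le CM^{-1}(M/D(y))^2$. These points are $2T$ apart and have $D(y)>T$, so together they contribute at most $CM/T^2$. This proves \eqref{eq:point}. With $M=1$ and \eqref{eq:trivial}, it gives the first assertion of the proposition.

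\emph{Step 2: decoupling.} Let $\Theta\ge T$ and $M=\min\{\Theta/T,T\}$, so that $M^2\le\Theta$. Choose $\varsigma\in C_c^\infty(-1,1)$ with $\sum_h\varsigma(\cdot-h)=1$. Let $F_h$ be the sum with amplitude $b(k)\varsigma(Mk-h)$. Then $F=\sum_hF_h$, with $O(M)$ nonzero terms. We have
\begin{equation}\label{eq:piece}
\frac{|s|}\Theta\,|F_h(t,s)|\le C(MT)^{-1/2}\Bigl(1+\frac{|s|}\Theta\Bigr)^2,\qquad(t,s)\in\R^2 .
\end{equation}
If $\Theta\le T^2$, this follows from \eqref{eq:point}, since $MT=\Theta$ and $M/T^2\le(MT)^{-1/2}$. If $\Theta>T^2$, then $M=T$ and $F_h$ has $O(1)$ terms, so $|F_h|\le C/T$.

Let $\varrho$ be a Schwartz function with $\varrho\ge1$ on $[-2,2]$ and Fourier transform supported in $[-1,1]$. Put
\[
f_h(t,s)=\varrho\Bigl(\frac t\Theta\Bigr)\varrho\Bigl(\frac s\Theta\Bigr)\frac s\Theta\,F_h(t,s).
\]
The factor $s/\Theta$ suppresses the initial concentration of the wave without enlarging the Fourier support. That support lies within distance $\sqrt2/\Theta\le2M^{-2}$ of the $h$th arc in Theorem~\ref{thm:BD}. By \eqref{eq:piece}, $\|f_h\|_{L^6(\R^2)}^2\le C\Theta^{2/3}/(MT)$. Theorem~\ref{thm:BD} now gives
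\[
\int_\Theta^{2\Theta}\!\!\int_{-\Theta}^\Theta|F|^6\,dt\,ds\le\Bigl\|\sum_hf_h\Bigr\|_{L^6(\R^2)}^6\le C_\eps T^\eps\,\Theta^2T^{-3}.
\]
The interval $[-\Theta,\Theta]$ contains at least $\Theta/(2T)$ full periods of $|F|$. Hence $\int_\Theta^{2\Theta}\|F(s)\|_6^6\,ds\le C_\eps\Theta T^{-2+\eps}$. Summing over $\Theta=2^jT\le\tau$ proves \eqref{eq:six}. \qed

\subsection{A proof of Proposition \ref{prn:avg}}\label{app:avg}

\emph{Step 1: choice of $\cI$ and $\cV$.} Differentiating \eqref{eq:secular} gives
\[
\frac{\partial\omega}{\partial\theta_\alpha}=\frac{(\lambda-\theta_\alpha)^{-2}}{2\omega|\hat p|^2},\qquad\alpha=1,\dots,n .
\]
At $\theta=\theta^0$ these analytic functions of $k$ are linearly independent, because $\lambda$ is strictly increasing in $k$ and the poles $\theta_\alpha^0$ are distinct. So their Wronskian is not identically zero. Nor is $\omega(\cdot,\theta^0)$ affine. Indeed, it is unbounded, while $0<\lambda-\max_\alpha\theta_\alpha\le nk^2$ shows that it is constant up to $O(k^2)$ as $k\to0$. Choose $k^0>0$ at which neither the Wronskian nor $\omega_{kk}$ vanishes.

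Given $n$ nodes in an interval $\cI$ around $k^0$, with repetitions allowed, let $\Pi h$ be the Hermite interpolant of degree less than $n$ of a smooth function $h$. By Newton's formula its coefficients are bounded by $C\|h\|_{C^{n-1}(\cI)}$ and depend continuously on the nodes. When all nodes equal $k^0$, it is the Taylor polynomial. At these nodes and $\theta=\theta^0$, the polynomials $\Pi(\partial\omega/\partial\theta_\alpha)$ therefore form a basis of the polynomials of degree less than $n$. Choose $\cI$ and a closed ball $\cV_1\subset(0,\infty)^n$ centered at $\theta^0$ so small that $\omega_{kk}\ne0$ on $\cI\times\cV_1$, and that the coefficient matrix of these polynomials has a uniformly bounded inverse for all nodes in $\cI$ and all $\theta\in\cV_1$. Let $\cV$ be the concentric ball of half the radius.

\emph{Step 2: averaging.} For a tuple $(\kappa_1,\dots,\kappa_{2q})$ of wave numbers $k_j\in\cI$, put
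\[
\Sigma h=\sum_{i=1}^q\bigl(h(\kappa_i)-h(\kappa_{q+i})\bigr),\qquad\Delta=\max_{0\le d<n}|\Sigma(k^d)|,\qquad\Omega(\theta)=\Sigma\,\omega(\cdot,\theta).
\]
Complete the tuple to $n$ nodes in $\cI$. Then $\Sigma h=\Sigma(\Pi h)$. So Step 1 gives, on $\cV_1$ and for every multi-index $\gamma$,
\begin{equation}\label{eq:phase}
|\nabla\Omega|\ge c\Delta,\qquad|\partial^\gamma\Omega|\le C_\gamma\Delta .
\end{equation}
Take a smooth $\rho\ge0$ supported in the interior of $\cV_1$ and equal to one on $\cV$. Expand $|F|^{2q}$ and integrate over $t\in(-T,T)$. Only the tuples with $\Sigma k=0$ survive. Each contributes $2T^{1-2q}\int\rho\prod_ib(\kappa_i,\theta)\,e^{-is\Omega(\theta)}d\theta$ to $\int\rho\,\|F(s)\|_{2q}^{2q}\,d\theta$. By \eqref{eq:phase}, repeated integration by parts in $\theta$ yields, for every $N$,
\begin{equation}\label{eq:expand}
\int_\cV\|F(s)\|_{2q}^{2q}\,d\theta\le C_NT^{1-2q}\sum_{\Sigma k=0}(1+s\Delta)^{-N}.
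\end{equation}
Put $\Delta_0=T^{2-q+2\sigma}$. If $\Delta>\Delta_0$, then $s\Delta\ge T^\sigma$. For $N\ge2q/\sigma$ these tuples contribute $O(1)$ to the sum in \eqref{eq:expand}. It remains to show that at most $C_\sigma T^{q+7\sigma}$ tuples have $\Sigma k=0$ and $\Delta\le\Delta_0$.

\emph{Step 3: counting.} Write each $\kappa_i$ as $\pi/(2T)$ times an odd integer of size $O(T)$. Cancel equal integers from the two halves of the tuple, which does not change $\Sigma$. This leaves lists $y_1,\dots,y_l$ and $z_1,\dots,z_l$ with no common entry, and there are $O(T^{q-l})$ choices for the cancelled pairs. The case $l=0$ gives $O(T^q)$ tuples, and $l=1$ is excluded by $\Sigma k=0$.

For $l\ge2$ consider the integer polynomial
\[
H(x)=\prod_{i=1}^l(x-y_i)-\prod_{i=1}^l(x-z_i).
\]
By Newton's identities, the elementary symmetric functions of the wave numbers are polynomials in their power sums, which range over a bounded set. So $\Delta\le\Delta_0$ implies that the coefficient of $x^{l-d}$ in $H$ is $O(\Delta_0T^d)$. It is zero for $d\le1$. Hence there are at most $C\prod_{d=2}^l(1+\Delta_0T^d)$ possible polynomials $H$.

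Fix $H$ and one of the $O(T)$ values of $z_1$. Then $\prod_i(z_1-y_i)=H(z_1)$ is a prescribed nonzero integer of size $O(T^q)$. The divisor bound leaves at most $C_\sigma T^\sigma$ choices for $y_1,\dots,y_l$. These and $H$ determine $z_1,\dots,z_l$ up to order. So the number of tuples with a given $l\ge2$ is at most
\[
C_\sigma T^{q-l+1+\sigma}\prod_{d=2}^l\bigl(1+T^{d+2-q+2\sigma}\bigr).
\]
The factors with $d\le q-3$ are at most two. The bound is therefore $O(T^{4+7\sigma})$ for $l=q$, $O(T^{3+5\sigma})$ for $l=q-1$, and $O(T^{q-1+3\sigma})$ for $2\le l\le q-2$. Since $q\ge4$, each of these is $O(T^{q+7\sigma})$. \qed

\end{document}
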